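# A One-Sum Convergence Proof for Nonparametric Budgeted Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric Budgeted Stochastic Gradient Descent (NBSGD) limits the growth of a kernel model by discarding a support vector with probability $\min(\beta/t,1)$ when round $t$ overflows the budget. Le, Nguyen, Nguyen and Phung showed that, for fixed $\beta$ and $\gamma$, its $\gamma$-suffix average converges at rate $\mathrm O(1/T)$. We give a short proof in their setting: i.i.d. data, a quadratic regularizer, and either a convex loss whose subgradients grow at most like $\|\mathbf w\|^{1/2}$ or the L2 loss on bounded, normalized data. The proof bounds the iterates deterministically and then adds up one inequality with weights $\min(t,s)$, where $s$ is the number of iterates left out of the average. It needs no preliminary rate for the distance to the optimum, and its constant is explicit and linear in $\beta$.

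## 1 Introduction

Kernel stochastic gradient descent (SGD) may store a new support vector in every round. Budgeted SGD [10] caps their number, at the price of an error term that need not vanish. NBSGD, introduced by Le et al. [5], enforces the cap only with probability $\min(\beta/t,1)$. The main result of that paper [5, Thm. 11] is that the average $\overline{\mathbf w}_T^\gamma$ of the last $\gamma T$ iterates satisfies

$$
\mathbb E\big[f(\overline{\mathbf w}_T^\gamma)-f(\mathbf w^*)\big]\le \frac{R}{2\gamma T},\qquad R=D\lambda^2+Q\Lambda+2\beta LD^{1/2}\Lambda. \tag{1}
$$

Here $\Lambda=\log\frac1{1-\gamma}$, and the constants $D,Q,L$ do not depend on $T$ or $\gamma$.

The established route to such a bound has two stages [7]. One first proves $\mathbb E\|\mathbf w_t-\mathbf w^*\|^2=\mathrm O(1/t)$ by solving a recursion, and then inserts this rate into a sum over the suffix. In [5] the maintenance error enters both stages (Cor. 8 and Thm. 10 there).

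In this paper we prove (1), under the assumptions of [5] listed in Sec. 3, from two observations.

1. A removal deletes one term from an average of past loss gradients. The iterates are therefore bounded on every run, and maintenance costs $\mathrm O(\beta/t)$ per round in expectation. SGD already pays $\mathrm O(1/t)$ per round, so only a constant changes.
2. When round $t$ has weight $\min(t,s)$, the distance terms that fail to telescope are dominated by the errors of the first $s$ iterates. These iterates are not in the output, so their errors can be used for cancellation.

No distance recursion has to be solved, and no moment estimates for the maintenance error are needed. The whole proof consists of Lemmas 1 and 2 and Thm. 4. The distance rate and the random-iterate guarantee of [5] follow from it. Two extensions, to logarithmic confidence bounds and to maintenance by projection, are proved in the supplementary material below. The main proof does not use them.

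## 2 Related Work

*Budgeted learning.* Wang et al. [10] treat maintenance as an error in the gradient, and Le et al. [5] make that error rare. We use the same viewpoint. The representation of the iterate as a scaled sum of loss gradients is familiar from Pegasos [8], and underlies the removal formula of [5]. Our comparison with [5] is based on the chain of results in its main text, since its supplement was not available to us.

*Averaging.* The closest argument is the two-stage analysis of suffix averaging by Rakhlin et al. [7]. The idea of multiplying the one-step inequality by $t$ comes from Lacoste-Julien et al. [4]. Their sum telescopes for step size $2/(\lambda(t+1))$ and a linearly weighted output, neither of which NBSGD uses. For other step sizes and weights they appeal to a separate distance bound. Shamir and Zhang [9] study related polynomial weights. Our modification is to cap the weights at $s$ and cancel the leftover terms against the prefix. We have not found this in earlier work.

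*Confidence bounds.* For SGD without maintenance, Harvey et al. [1] obtain $\mathrm O(\log(1/\delta)/T)$ for the suffix average through a generalized Freedman inequality. Our extension instead bounds the variance by the excess risk, as in [3], and estimates a weighted moment generating function directly, as in [6, 11].

## 3 Problem Settings

Let $\lambda>0$, and let the examples $(x_t,y_t)$ be i.i.d. from a law $\mathbb P$. This is the empirical law in the batch setting and the data law in the online setting. On a Hilbert feature space $\mathcal H$, the objective is

$$
f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\mathbb E_{(x,y)\sim\mathbb P}\,[\,l(\mathbf w;x,y)\,],
$$

with minimizer $\mathbf w^*$. The loss $l$ is convex in $\mathbf w$, and $l'$ denotes a subgradient. The three cases considered in [5] are listed below, with the set $\mathcal W$ onto which the algorithm projects and our choice of the constant $L$.

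| Case | Loss | $\mathcal W$ | $L$ |
|---|---|---|---|
| (a) | $\Vert l'(\mathbf w;x,y)\Vert\le A\Vert\mathbf w\Vert^{1/2}+B$ | $\mathcal H$ | $A^2/\lambda+2B$ |
| (b) | L2, $\lambda>1$ | $\mathcal H$ | $\lambda y_{\max}/(\lambda-1)$ |
| (c) | L2, $\lambda\le1$ | ball of radius $y_{\max}\lambda^{-1/2}$ about $\mathbf 0$ | $y_{\max}(1+\lambda^{-1/2})$ |

For bounded features, case (a) includes the Hinge, Logistic, L1 and $\varepsilon$-insensitive losses. The L2 loss is $\frac12(y-\langle\mathbf w,\Phi(x)\rangle)^2$ with $\|\Phi(x)\|\le1$ and $|y|\le y_{\max}$, the normalization implicit in [5, Thm. 2]. The numbers $A,B,y_{\max}$ are positive.

In each case,

$$
\mathbf w\in\mathcal W\ \text{ and }\ \lambda\|\mathbf w\|\le L\quad\Longrightarrow\quad\|l'(\mathbf w;x,y)\|\le L. \tag{2}
$$

In (a) this follows from $A\sqrt{L/\lambda}\le A^2/(2\lambda)+L/2=L-B$. In (b) and (c) it follows from $\|l'\|\le\|\mathbf w\|+y_{\max}$. Also $\mathbf w^*\in\mathcal W$, because in (c) strong convexity gives $\frac\lambda2\|\mathbf w^*\|^2\le f(\mathbf 0)-f(\mathbf w^*)\le\frac12y_{\max}^2$.

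## 4 Budgeted SGD

Write $l'_t=l'(\mathbf w_t;x_t,y_t)$ and $g_t=\lambda\mathbf w_t+l'_t$. The algorithms of [5] start at $\mathbf w_1=\mathbf 0$ and iterate

$$
\mathbf w_{t+1}=\Pi_{\mathcal W}\Big(\mathbf w_t-\frac{g_t+Z_tM_t}{\lambda t}\Big). \tag{3}
$$

Round $t$ stores its example if $l'_t\ne0$. If this overflows the budget, a stored index $t'\le t$ is selected and $M_t=-l'_{t'}$. Otherwise $M_t=0$. The selection may depend in any way on the past and on the current example. The selected index is removed from storage when the switch $Z_t\in\{0,1\}$ equals $1$.

**Lemma 1.** *On every run and for every $t$, the quantities $\lambda\|\mathbf w_t\|$, $\|l'_t\|$ and $\|M_t\|$ are at most $L$.*

*Proof.* Suppose that $\lambda\|\mathbf w_i\|\le L$ for all $i\le t$, as holds for $t=1$. By (2), $\|l'_i\|\le L$ for $i\le t$, and so $\|M_t\|\le L$. In cases (a) and (b), the update reads

$$
\lambda t\,\mathbf w_{t+1}=\lambda(t-1)\mathbf w_t-l'_t-Z_tM_t .
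$$

Thus $-\lambda t\,\mathbf w_{t+1}$ is the sum of the $l'_i$ that are still stored. There are at most $t$ of them, so $\lambda\|\mathbf w_{t+1}\|\le L$. In case (c), the projection gives $\lambda\|\mathbf w_{t+1}\|\le\sqrt\lambda\,y_{\max}\le L$. ∎

We rescale the displacement and the error as

$$
u_t=\lambda(\mathbf w_t-\mathbf w^*),\qquad e_t=2\lambda\big(f(\mathbf w_t)-f(\mathbf w^*)\big).
$$

Let $\mathbb E_t$ denote expectation given the rounds before $t$. Then $\bar g_t=\mathbb E_tg_t$ is a subgradient of $f$ at $\mathbf w_t$. Strong convexity, applied at $\mathbf w^*$ and at $\mathbf w_t$, gives

$$
\|u_t\|^2\le e_t\le2\langle\bar g_t,u_t\rangle-\|u_t\|^2. \tag{4}
$$

The next lemma is the usual one-step inequality of SGD, with maintenance included.

**Lemma 2.** *Let $\xi_t=2\langle\bar g_t-g_t,u_t\rangle$, so that $\mathbb E_t\xi_t=0$. Then*

$$
e_t\le(t-1)\|u_t\|^2-t\|u_{t+1}\|^2+\xi_t+\rho_t, \tag{5}
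$$

*where*

$$
\rho_t:=\frac{\|g_t+Z_tM_t\|^2}{t}-2Z_t\langle M_t,u_t\rangle\le\frac{9L^2}{t}+4L^2Z_t .
$$

*Proof.* Projection onto $\mathcal W$ does not increase the distance to $\mathbf w^*$, so

$$
t\|u_{t+1}\|^2\le t\Big\|u_t-\frac{g_t+Z_tM_t}{t}\Big\|^2=t\|u_t\|^2-2\langle g_t,u_t\rangle+\rho_t .
$$

Adding the right inequality of (4) gives (5). Comparing the two ends of (4) gives $\|u_t\|\le\|\bar g_t\|$. By Lemma 1, therefore, $\|u_t\|\le2L$, $\|M_t\|\le L$ and $\|g_t+Z_tM_t\|\le3L$, which bounds $\rho_t$. ∎

*Remark 3.* So far the switches were arbitrary. Budgeted SGD takes $Z_t=1$, and the term $4L^2Z_t$ accounts for its error gap. If $\mathbb EZ_t=\mathrm O(1/t)$, this term has the same expected order as $9L^2/t$ and needs no separate treatment.

## 5 Nonparametric Budgeted SGD

In NBSGD, $Z_t$ is a fresh independent Bernoulli variable with mean $\min(\beta/t,1)$, where $\beta\ge0$. We draw it in every round. This leaves the algorithm unchanged, because $M_t=0$ when there is no overflow. Set

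$$
C=(9+4\beta)L^2,\qquad\text{so that}\qquad\mathbb E\rho_t\le C/t .
$$

As in [5], let $0<\gamma<1$ be such that $s=(1-\gamma)T$ is an integer, and let $\overline{\mathbf w}_T^\gamma=\frac1{\gamma T}\sum_{t=s+1}^T\mathbf w_t$. Then $\Lambda=\log(T/s)$.

**Theorem 4.** *In each of the cases (a)–(c), for every budget and every removal rule, NBSGD satisfies*

$$
\mathbb E\big[f(\overline{\mathbf w}_T^\gamma)-f(\mathbf w^*)\big]\le\frac1{\gamma T}\sum_{t=s+1}^T\mathbb E\big[f(\mathbf w_t)-f(\mathbf w^*)\big]\le\frac{C(1+\Lambda)}{2\lambda\gamma T}.
$$

*Proof.* Put $a_t=\mathbb E\|u_t\|^2$. Taking expectations in (5) gives

$$
\mathbb Ee_t\le(t-1)a_t-ta_{t+1}+C/t .
$$

Multiply by $m_t=\min(t,s)$ and sum over $1\le t\le T$. For $t\le T$, the coefficient of $a_t$ is $(t-1)(m_t-m_{t-1})$. This equals $t-1$ for $t\le s$ and vanishes afterwards. Hence

$$
\sum_{t=1}^st\,\mathbb Ee_t+s\sum_{t=s+1}^T\mathbb Ee_t\le\sum_{t=1}^s(t-1)a_t-sTa_{T+1}+Cs\Big(1+\sum_{t=s+1}^T\frac1t\Big).
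$$

By (4), $a_t\le\mathbb Ee_t$, so the first sum on the left dominates the first sum on the right. Drop both and divide by $s$:

$$
Ta_{T+1}+\sum_{t=s+1}^T\mathbb Ee_t\le C\Big(1+\log\frac Ts\Big). \tag{6}
$$

Dividing by $2\lambda\gamma T$ proves the second inequality of the theorem. The first is convexity of $f$. ∎

We can now read off Cor. 8 (for NBSGD), Thm. 11 and Thm. 12 of [5], with one explicit choice of constants.

**Corollary 5.** *In the setting of Thm. 4, let $Q=\lambda^2D=(2+1/\lambda)C$, and define $R$ as in (1). Then:*

1. *$\mathbb E\|\mathbf w_t-\mathbf w^*\|^2\le 2C/(\lambda^2t)<D/t$ for all $t$.*
2. *Inequality (1) holds.*
3. *If $r$ is drawn uniformly from $\{s+1,\dots,T\}$, independently of the run, then $f(\mathbf w_r)\le f(\mathbf w^*)+R/(2\gamma\delta T)$ with probability at least $1-\delta$.*

*Proof.* The derivation of (6) also allows $s=T$, which gives $a_{T+1}\le C/T\le2C/(T+1)$. Together with $a_1\le4L^2$, this proves the first claim. The second follows from Thm. 4 and $C(1+\Lambda)/\lambda\le D\lambda^2+Q\Lambda\le R$. The middle expression in Thm. 4 equals $\mathbb E[f(\mathbf w_r)-f(\mathbf w^*)]$, so Markov's inequality gives the third. ∎

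*Remark 6.* The weighted sum does the work of both stages of [7], and it does so without loss in the constants. For plain SGD with $\mathbb E\|g_t\|^2\le G^2$, it applies with $C=G^2$. The resulting factor in front of $G^2/(\lambda\gamma T)$ is $(1+\Lambda)/2$, compared with $2+2.5\Lambda$ in [7, Thm. 5].

*Remark 7.* The main text of [5] leaves the values of $D,Q,L$ unspecified. One may instead read them as arbitrary given moment bounds. Under that reading, the terms $D\lambda^2+Q\Lambda$ in (1) need a factor $1/\lambda$. Supplement A derives that version from (5) and shows that the factor cannot be omitted. In Cor. 5 it is absorbed into $D$ and $Q$.

Replacing the weights $\min(t,s)$ by $t/(t+s)$ gives a guarantee for the suffix average that is logarithmic in $1/\delta$ (Supplement B).

**Theorem 8.** *In the setting of Thm. 4, for $0<\delta<1$, with probability at least $1-\delta$,*

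$$
f(\overline{\mathbf w}_T^\gamma)-f(\mathbf w^*)\le\frac{4L^2}{\lambda\gamma T}\Big[(9+8\beta)\log\frac{2-\gamma}{1-\gamma}+4\log\frac1\delta\Big].
$$

## 6 Budget Maintenance Strategy

### 6.1 Removal strategy

The theorems of [5] are stated for the removal error $M_t=-l'_{t'}$. The results above cover it for any choice of $t'$.

### 6.2 Projection strategy

Le et al. also propose a projection strategy for kernel models, in which each $l'_t$ is a multiple of $\Phi(x_t)$. It selects the stored term $\alpha^{(p)}\Phi(x_p)$ of least norm, and replaces it by its orthogonal projection onto the span of all or some of the other stored features.

The newest term is among the candidates and has norm $\|l'_t\|/(\lambda t)$. The discarded residual $M_t/(\lambda t)$ is no longer than the selected term. Both exact and approximate projection therefore satisfy $\|M_t\|\le\|l'_t\|$, and this suffices (Supplement C).

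**Theorem 9.** *In (3), let $M_t$ be any vector that is determined before $Z_t$ is drawn and satisfies $\|M_t\|\le\|l'_t\|$. Then Thm. 4, Cor. 5 and Thm. 8 hold with $L=4A^2/\lambda+4B$ in case (a), with $L=2\lambda y_{\max}/(\lambda-1)$ in case (b), and with $L$ unchanged in case (c).*

## 7 Conclusion

We have derived the convergence theorem for NBSGD from a deterministic bound on the iterates and a single weighted sum. As in [5], the rate is $\mathrm O(1/T)$ when $\beta$ and $\gamma$ are fixed. Our bound is linear in $\beta$, so for fixed $\gamma$ it also gives convergence whenever $\beta=o(T)$. It gives no convergence when $\beta$ is proportional to $T$, which is the choice made in the experiments of [5].

## References

[1] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In *COLT*, pages 1579–1613, 2019.

[2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

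[3] S. M. Kakade and A. Tewari. On the generalization ability of online strongly convex programming algorithms. In *NIPS*, 2008.

[4] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[5] T. Le, V. Nguyen, T. D. Nguyen, and D. Phung. Nonparametric budgeted stochastic gradient descent. In *AISTATS*, JMLR W&CP 51, 2016.

[6] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. arXiv:2302.14843, 2023.

[7] A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In *ICML*, 2012. arXiv:1109.5647.

[8] S. Shalev-Shwartz, Y. Singer, N. Srebro, and A. Cotter. Pegasos: Primal estimated sub-gradient solver for SVM. *Math. Program.*, 127(1):3–30, 2011.

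[9] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *ICML*, pages 71–79, 2013.

[10] Z. Wang, K. Crammer, and S. Vucetic. Breaking the curse of kernelization: Budgeted stochastic gradient descent for large-scale SVM training. *J. Mach. Learn. Res.*, 13:3103–3131, 2012.

[11] S. Zhu. Stochastic gradient descent algorithms for strongly convex functions at O(1/T) convergence rates. arXiv:1305.2218, 2013.

## Supplementary Material

### A Prescribed constants

Let $D$ and $Q$ be any numbers such that $\mathbb E\|\mathbf w_t-\mathbf w^*\|^2\le D/t$ and $\mathbb E\|g_t+Z_tM_t\|^2\le Q$ for all $t$. Since $Z_t$ is independent of $(M_t,u_t)$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\rho_t\le Q/t+2\lambda\beta D^{1/2}\,\mathbb E[\|M_t\|^2]^{1/2}\,t^{-3/2}.
$$

Sum the expectation of (5) over $s<t\le T$, as in the second stage of [7], and use $sa_{s+1}\le\lambda^2D$. This yields

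$$
\mathbb E\big[f(\overline{\mathbf w}_T^\gamma)-f(\mathbf w^*)\big]\le\frac{D\lambda^2+Q\Lambda}{2\lambda\gamma T}+\frac{\beta D^{1/2}}{\gamma T}\sum_{t=s+1}^T\frac{\mathbb E[\|M_t\|^2]^{1/2}}{t^{3/2}} .
$$

For any $L$ with $\mathbb E\|M_t\|^2\le L^2$ for all $t$, the last sum is at most $L\Lambda$. We obtain Thms. 10 and 11 of [5] with an extra $\lambda$ in the first denominator. For $\lambda\ge1$ these bounds imply the printed forms.

For small $\lambda$ the extra factor is necessary. Take $\mathcal H=\mathbb R$, $l(w;x,y)=\lambda yw$ with $y$ uniform on $\{\pm1\}$, a budget of at least one, and $\beta=\lambda\le1$. Property (2) holds with $L=\lambda$, so Lemma 1 and Cor. 5 show that $Q=9\lambda^2$ and $D=27$ are valid moment bounds. For $T=2$ and $\gamma=\frac12$, the output is $w_2=-y_1$, whose error is $\lambda/2$. With these constants the right side of (1) is $\mathrm O(\lambda^2)$, which is smaller as $\lambda\to0$.

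### B Proof of Theorem 8

We use Hoeffding's lemma [2]: a mean-zero random variable $X$ with values in an interval of length $d$ satisfies $\mathbb E\exp(X)\le\exp(d^2/8)$.

Let $m_t=t/(t+s)$, and put

$$
S=\sum_{t=1}^Tm_t^2e_t,\qquad H=\sum_{t=1}^T\frac{m_t}t\le\log\frac{T+s}{s}=\log\frac{2-\gamma}{1-\gamma}.
$$

Multiply (5) by $m_t$ and sum over $1\le t\le T$. The coefficient of $\|u_{T+1}\|^2$ is negative. For $t\le T$, the coefficient of $\|u_t\|^2$ is

$$
(t-1)(m_t-m_{t-1})=m_{t-1}(1-m_t)\le m_t-m_t^2 .
$$

Since $\|u_t\|^2\le e_t$, it follows that $S\le9L^2H+\sum_tm_t(\xi_t+4L^2Z_t)$. Equivalently,

$$
\frac S{8L^2}\le\frac{9H}4+\sum_{t=1}^TY_t,\qquad Y_t=\frac{m_t\xi_t}{4L^2}-\frac{m_t^2e_t}{8L^2}+m_tZ_t .
$$

Given the past, $\xi_t=2\langle\mathbb E_tl'_t-l'_t,u_t\rangle$ has mean zero, lies in an interval of length $4L\|u_t\|\le4L\sqrt{e_t}$, and is independent of $Z_t$. Hoeffding's lemma and the bound $\exp(m)-1\le2m$ on $[0,1]$ give

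$$
\mathbb E_t\exp(Y_t)\le\mathbb E\exp(m_tZ_t)\le\exp(2\beta m_t/t).
$$

Conditioning successively, we get $\mathbb E\exp(S/(8L^2))\le\exp((9+8\beta)H/4)$. By Markov's inequality, with probability at least $1-\delta$,

$$
S\le2L^2\big[(9+8\beta)H+4\log(1/\delta)\big].
$$

Finally, $m_t\ge\frac12$ for $t>s$, so convexity gives $f(\overline{\mathbf w}_T^\gamma)-f(\mathbf w^*)\le2S/(\lambda\gamma T)$. ∎

### C Proof of Theorem 9

The form of $M_t$ was used only in Lemma 1, so it suffices to prove that lemma again. In case (c), the projection still gives $\lambda\|\mathbf w_t\|\le L$, and (2) gives $\|M_t\|\le\|l'_t\|\le L$. In the other two cases, assume inductively that $\lambda\|\mathbf w_t\|\le L$. We have

$$
\lambda t\|\mathbf w_{t+1}\|\le\|\lambda(t-1)\mathbf w_t-l'_t\|+\|l'_t\|. \tag{7}
$$

In case (a),

$$
2\|l'_t\|\le2A\sqrt{L/\lambda}+2B\le2A^2/\lambda+L/2+2B=L,
$$

so the right side of (7) is at most $tL$.

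In case (b), $\|l'_t\|\le L/\lambda+y_{\max}=L-y_{\max}$. With $\phi=\Phi(x_t)$,

$$
\lambda(t-1)\mathbf w_t-l'_t=\big(\lambda(t-1)I-\phi\phi^{\mathsf T}\big)\mathbf w_t+y_t\phi .
$$

For $t\ge2$, the operator in parentheses lies between $0$ and $\lambda(t-1)I$, because $\lambda>1\ge\|\phi\|^2$. For $t=1$, we have $\mathbf w_1=\mathbf 0$. The displayed vector therefore has norm at most $(t-1)L+y_{\max}$, and the right side of (7) is again at most $tL$.

In both cases $\|M_t\|\le\|l'_t\|\le L$ and $\lambda\|\mathbf w_{t+1}\|\le L$, which completes the induction. ∎
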